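# Sharp Minimax Rates for Online Learning in Autoregressive Multilayer Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an autoregressive multilayer stochastic block model, every edge is a two-state Markov chain whose transition probabilities depend on latent communities. For $n$ nodes, $K$ communities, $L$ layers of rank $r$ and $t$ transitions, Wang, Xu and Yu (2026) proved a squared-error bound containing a bias term $n^2L/t^2$, and left its removal open. We show that the minimax rate is $(n\log K+rK^2+Lr)/t$ for every $t\ge1$, with no extra logarithm and no balance or conditioning assumption. The rate extends to arbitrarily sparse and slowly changing networks, with $t$ replaced by the expected number of flips per edge. For dense networks we also give a polynomial-time estimator without a bias term. Under non-stationarity, an adaptive window attains the optimal trade-off between noise and drift, with no restriction on the number or direction of changes.

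## 1 Introduction

Links in a dynamic network tend to persist, so it is natural to model how they appear and disappear. Wang, Xu and Yu (2026), henceforth WXY, do this with two $n\times n\times L$ tensors: formation probabilities $\Theta$ and dissolution probabilities $\Delta$. They estimate each edge by maximum likelihood and then apply a low-rank projection.

Write $N=n\vee L\vee T$, where $T$ is the horizon. Theorem 1 of WXY bounds the squared Frobenius error at time $t$ by a constant times
$$
\frac{(nK+rK^2+Lr)\log N}{t}+\frac{n^2L}{t^2}+\frac{K^2(K\vee r)L\log^4N}{\sigma^2t^2}+\frac{K^2L^2n^2}{\sigma^2t^4},\tag{1}
$$
where $\sigma$ is the smallest non-zero singular value of the connectivity tensors. Their lower bound is $(n\log K+rK^2+Lr)/t$.

The second term of (1) is the bias of the edgewise ratios, which projection does not reduce. It makes (1) trivial for bounded $t$. It also leads WXY to impose monotonicity and a bounded number of segments in their non-stationary analysis.

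We avoid edgewise ratios by minimizing a quadratic loss that is linear in the transition counts. Under stationarity its expectation is minimized exactly at the truth, however short the series.

### 1.1 Related literature

**Dynamic networks.** The single-layer model is due to Jiang, Li and Yao (2023). Avrachenkov, Dreveton and Leskelä (2020) study recovery thresholds with Markov edges. Zhu (2026) embeds formation and dissolution events to detect anomalies. Dufour and Olhede (2026) fit each edge chain separately before clustering. To our knowledge, (1) is the best existing bound for the present problem.

**Block model estimation.** For independent edges, sharp least-squares rates were found by Gao, Lu and Zhou (2015), Klopp, Tsybakov and Verzelen (2017) and Pensky (2019). Our net estimator uses the local entropy method of Le Cam (1973) and Birgé (1983). Our polynomial-time estimator combines nuclear-norm penalization (Negahban and Wainwright, 2011) with the relaxation of $K$-means due to Peng and Wei (2007). The correction of the Gram diagonal and the exact-recovery argument are adapted from Bunea et al. (2016) and Royer (2017).

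**Non-stationary online learning.** Our window rule is the method of Lepski (1990). Related rules for unknown drift appear in Huang and Wang (2023) and Mazzetto and Upfal (2023). The checkpoint grid follows the ideas of Hazan and Seshadhri (2009) and plays the same role as the geometric grid in WXY.

### 1.2 List of contributions

First, we determine the minimax rate up to constants for all horizons and all levels of sparsity and persistence (Theorem 1 and Proposition 2). This closes the three gaps listed by WXY: the bias, $nK$ versus $n\log K$, and the condition numbers. The estimator is not polynomial-time.

Second, in the regime of WXY we give a polynomial-time estimator that removes from (1) the term $nK$, both bias terms and the conditioning assumption. Under their assumptions its squared error is of order $L/t$, which is optimal (Theorem 3 and Corollary 4).

Third, we prove an oracle inequality for arbitrary parameter paths, with a matching lower bound (Theorem 5 and Proposition 6). We also show that the non-stationary bound in Theorem 4 of WXY needs an additional drift term (Proposition 7).

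### 1.3 Notation and organization

Tensors are symmetric in their first two indices, and their products and ratios are entrywise. The node and layer matricizations of $U\in\mathbb R^{n\times n\times L}$ are $\mathcal M_1(U)\in\mathbb R^{n\times nL}$ and $\mathcal M_3(U)\in\mathbb R^{L\times n^2}$. We write $\|U\|_*$ for the nuclear norm of $\mathcal M_3(U)$, and $\|\cdot\|$ for the Euclidean or operator norm. For a pair $\vartheta=(\theta,\delta)$, let $\|\vartheta\|_F^2=\|\theta\|_F^2+\|\delta\|_F^2$.

Given a labelling $z:[n]\to[K]$, a tensor is *$z$-block* if $U_{ijl}=W_{z(i)z(j)l}$ for some connectivity tensor $W$. Let $H_z$ be the $n\times n$ projection that averages within classes, and let $P_zU=U\times_1H_z\times_2H_z$.

Fix $c_0\in(0,1/2)$, $2\le K\le n$ and $1\le r\le L\wedge K(K+1)/2$. Let $\mathcal C$ be the set of tensors with entries in $[c_0,1]$, and $\mathcal C_z$ its $z$-block elements. Put
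$$
\mathcal B=\Big\{U\in\bigcup_z\mathcal C_z:\operatorname{rank}\mathcal M_3(U)\le r\Big\},\qquad p=r(K^2+L),\qquad d=n\log K+p .
$$
Constants $c,C>0$ depend only on $c_0$ unless stated otherwise. The tuning constants $C_\lambda,C_a,C_R$ are fixed and sufficiently large.

Section 2 treats the stationary model and Section 3 the non-stationary one. Section 4 discusses limitations. Proofs are in the appendices.

## 2 Optimal transition tensor estimation under stationarity

Fix scales $\rho_1,\rho_2\in(0,1]$ and let $\nu=\rho_1\rho_2/(\rho_1+\rho_2)$. Let $\mathcal P$ be the set of pairs $\vartheta=(\theta,\delta)\in\mathcal B^2$ that share a labelling and satisfy $\rho_1\theta+\rho_2\delta\le1$.

**Definition 1** (Stationary model). Let $\vartheta\in\mathcal P$, $\Theta=\rho_1\theta$ and $\Delta=\rho_2\delta$. For $e=(i,j,l)$ with $i\le j$, the sequences $(A^s_e)_{s\ge0}$ are independent Markov chains on $\{0,1\}$ with
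$$
\mathbb P(A_e^s=1\mid A_e^{s-1}=0)=\Theta_e,\qquad \mathbb P(A_e^s=0\mid A_e^{s-1}=1)=\Delta_e,\tag{2}
$$
and $\mathbb P(A_e^0=1)=\Theta_e/(\Theta_e+\Delta_e)$.

The model of WXY belongs to the *dense case* $\rho_1=\rho_2=1$, where $\nu=1/2$. In general the edge density is of order $\rho_1/(\rho_1+\rho_2)$, and an edge flips with probability of order $\nu$ per step.

### 2.1 An online learning algorithm

For the window $I=\{t-k+1,\dots,t\}$, define
$$
X=\rho_1\sum_{s\in I}(1-A^{s-1}),\qquad S=\sum_{s\in I}A^s(1-A^{s-1}),\qquad \ell(U)=\langle X,U^2\rangle-2\langle S,U\rangle .
$$
Define $X',S',\ell'$ in the same way, with $1-A$ in place of $A$ and $\rho_2$ in place of $\rho_1$.

**Algorithm 1** (Estimation from a window of length $k$).

*Stage I: Count update.* Update the running sums defining $X,S,X',S'$.

*Stage II: Structured fit.* Use one of two versions.

- *Version N (net).* Fix a maximal $\sqrt{d/(k\nu)}$-separated subset $\mathcal N$ of $\mathcal B$ in Frobenius norm. Let $\hat\theta$ minimize $\ell$ over $\mathcal N$.
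- *Version P (polynomial time, dense case).* Compute a labelling $\hat z$ by Algorithm 3 in Appendix A. Let $\hat\theta$ minimize the convex function $\ell(U)+\lambda\|U\|_*$ over $\mathcal C_{\hat z}$, where $\lambda=C_\lambda\sqrt k\,(K+\sqrt L)$.

Obtain $\hat\delta$ likewise from $\ell'$, and output $\hat\vartheta^{t,k}=(\hat\theta,\hat\delta)$.

In this section $k=t$, and we write $\hat\vartheta^t=\hat\vartheta^{t,t}$. Stage I needs $O(n^2L)$ counters and $O(n^2L)$ operations per step. Stage II is run only when an estimate is wanted. As usual, we treat the convex programs in Version P as solved exactly.

### 2.2 Theoretical guarantees of Algorithm 1

**Theorem 1.** *Under Definition 1, for every $t\ge1$ and $x\ge0$, Version N satisfies*
$$
\|\hat\vartheta^t-\vartheta\|_F^2\le C\min\Big\{\frac{n\log K+rK^2+Lr+x}{t\nu},\ n^2L\Big\}
$$
*with probability at least $1-4e^{-x}$. Hence $\mathbb E\|\hat\vartheta^t-\vartheta\|_F^2\le C\min\{d/(t\nu),n^2L\}$.*

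In the dense case the left-hand side is $\|\hat\Theta-\Theta\|_F^2+\|\hat\Delta-\Delta\|_F^2$. The lower bound of WXY is therefore attained over their whole parameter space, already at $t=1$.

#### 2.2.1 Minimax lower bounds

**Proposition 2.** *For every $t\ge1$ and every estimator $\hat\vartheta$ based on $A^0,\dots,A^t$,*
$$
\sup_{\vartheta\in\mathcal P}\mathbb P_\vartheta\Big(\|\hat\vartheta-\vartheta\|_F^2\ge c\min\Big\{\frac d{t\nu},\,n^2L\Big\}\Big)\ge c .
$$

The dense rate is that of Proposition 2 in WXY, and the new point is the dependence on $\nu$. By Theorem 1 and Proposition 2, the minimax relative error vanishes exactly when $t\nu n^2L/d\to\infty$. That is, the total number of observed flips must be large compared with $d$. This can hold when most edges never flip.

#### 2.2.2 Polynomial-time estimation and community recovery

Let $s_{\min}$ be the smallest class size of $z$. For a $z$-block pair $\vartheta$, define
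$$
\Lambda(\vartheta)^2=\min_{z(i)\ne z(j)}\big\{\|\theta_{i::}-\theta_{j::}\|_F^2+\|\delta_{i::}-\delta_{j::}\|_F^2\big\}.
$$
For a confidence parameter $x\in[1,n]$, put
$$
y=x+\log n,\qquad \Psi=y+\sqrt{nLy/s_{\min}}+n\sqrt L/s_{\min}.
$$

**Theorem 3.** *Consider Definition 1 in the dense case, and suppose that all $K$ classes have at least three nodes. For every $t\ge1$, with probability at least $1-Ce^{-x}$, Version P satisfies the following.*

1. *Without further conditions, $\|\hat\vartheta^t-\vartheta\|_F^2\le C(Kn\sqrt L+p)/t$.*
2. *If $t\Lambda(\vartheta)^2\ge C\Psi$, then $\hat z=z$ up to relabelling, and $\|\hat\vartheta^t-\vartheta\|_F^2\le C(p+x)/t$.*

Part 1 attains the minimax rate whenever $Kn\sqrt L\lesssim d$, for example when $K$ and $L$ are bounded.

To compare with (1), let $W$ be the connectivity tensor of $\Theta$ and let $\sigma_W=\sigma_K(\mathcal M_1(W))$. Assumption 1 of WXY implies $\sigma_W\ge\sigma$ and
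$$
\text{(a)}\ \ s_{\min}\ge n/(C_\sigma K),\qquad\qquad\text{(b)}\ \ \|\mathcal M_1(W)\|\le C_\sigma\sigma_W .\tag{3}
$$

**Corollary 4.** *In the setting of Theorem 3, the following hold with probability at least $1-Ce^{-x}$, with constants depending also on $C_\sigma$.*

1. *Under (3a) and $\sigma_W>0$,*
$$\|\hat\vartheta^t-\vartheta\|_F^2\le C\Big\{\frac{rK^2+Lr+x}t+\frac{K^3Ly}{\sigma_W^2t^2}\Big\}.$$
2. *Under (3a), (3b) and $y\le cn$, the communities are recovered exactly and $\|\hat\vartheta^t-\vartheta\|_F^2\le C(L+x)/t$.*

With $x=\log N\le n$, part 1 improves (1) term by term under fewer assumptions. Under the full assumption of WXY, (1) is at least of order $(n+L)\log N/t+n^2L/t^2$. Part 2 replaces this by $(L+x)/t$. The order $L/t$ cannot be improved under that assumption (Appendix C.2).

## 3 Transition tensor estimation under non-stationarity

**Definition 2** (Non-stationary model). Let $\vartheta^s=(\theta^s,\delta^s)\in\mathcal C^2$, $s\ge1$, be any deterministic sequence such that $\Theta^s=\rho_1\theta^s$ and $\Delta^s=\rho_2\delta^s$ satisfy $\Theta^s+\Delta^s\le1$. The edges are independent chains obeying (2) with $(\Theta^s,\Delta^s)$ at time $s$. Writing $\Pi^s=\mathbb EA^s$, we assume
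$$
c_0\rho_1/\rho_2\le \Pi^0/(1-\Pi^0)\le\rho_1/(c_0\rho_2).\tag{4}
$$

This contains Definition 1. It also contains the non-stationary models of WXY, with fixed or time-varying memberships. We measure drift by
$$
\beta_t(k)=\max_{t-k<s\le t}\|\vartheta^s-\vartheta^t\|_F .
$$

### 3.1 An online adaptive learning algorithm

Let $\pi(s)$ be the largest power of two dividing $s$, with $\pi(0)=\infty$. We keep the cumulative counts from time $s$ for $2\pi(s)$ further steps. The available window lengths are then
$$
\mathcal G_t=\{t-s:\ 0\le s<t,\ t-s\le2\pi(s)\}.
$$
At most one $s$ is kept for each value of $\pi(s)$. Hence $|\mathcal G_t|\le\log_2t+2$, and $O(n^2L\log(2t))$ counters suffice.

**Algorithm 2** (Adaptive window). Given a complexity level $D$, put $R(k)^2=C_RD/(k\nu)$.

1. Compute $\hat\vartheta^{t,k}$ by Algorithm 1 for each $k\in\mathcal G_t$.
2. Let $\hat k$ be the largest $k\in\mathcal G_t$ such that $\|\hat\vartheta^{t,k}-\hat\vartheta^{t,j}\|_F\le2R(j)$ for all $j\in\mathcal G_t$ with $j\le k$.
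3. Output $\tilde\vartheta^t=\hat\vartheta^{t,\hat k}$.

The algorithm uses no information about the drift.

### 3.2 Theoretical guarantees of Algorithm 2

**Theorem 5.** *Consider Definition 2 and a time $t$ with $\vartheta^t\in\mathcal P$. With probability at least $1-C\log(2t)e^{-x}$,*
$$
\|\tilde\vartheta^t-\vartheta^t\|_F^2\le C\min_{1\le k\le t}\Big\{\frac D{k\nu}+\beta_t(k)^2\Big\}\tag{5}
$$
*in each of the following cases.*

1. *Version N is used with $D=d+x$, where $x\ge0$.*
2. *Version P is used with $D=Kn\sqrt L+p$ and $x\in[1,n]$. The model is dense, and $\Pi^0$ and all $\vartheta^s$ are $z$-block for one labelling $z$ with $s_{\min}\ge3$.*
3. *As in case 2, but with $D=p+x$, provided $\Lambda(\vartheta^t)^2\ge C\{\Psi+(p+x)/s_{\min}\}$.*

In case 1 the past parameters need not have any block structure. The separation condition of case 3 holds when $\vartheta^t$ satisfies (3) and $y\le cn$, with $c$ depending also on $C_\sigma$ (see the proof of Corollary 4). WXY impose (3) at all times through their Assumption 2(iv).

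The condition on $\Pi^0$ can be dropped by discarding the first $t_0=\lceil C(x+\log nL)\rceil$ snapshots. Indeed, couple the process to one with a block initial law by sharing the edge refreshes. The two agree from time $t_0$ on, except with probability at most $n^2L(1-2c_0)^{t_0}\le e^{-x}$.

If the parameters have been constant for the last $k$ steps, (5) gives $CD/(k\nu)$ whatever happened earlier. No bias term, monotonicity or minimum segment length is involved. The trade-off in (5) is also optimal for every drift profile.

**Proposition 6.** *Let $\beta:[t]\to[0,\infty)$ be non-decreasing with $\beta(1)=0$, and put*
$$\mathcal R=n^2L\wedge\min_{k\le t}\{d/(k\nu)+\beta(k)^2\}.$$
*For every estimator $\hat\vartheta$, there is a path in $\mathcal P$ with time-invariant memberships and $\beta_t\le\beta$ such that $\mathbb P(\|\hat\vartheta-\vartheta^t\|_F^2\ge c\mathcal R)\ge c$.*

Case 1 of Theorem 5 is thus minimax optimal in probability, simultaneously over all $\beta$, whenever $\log\log(3t)\lesssim d$.

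On a segment with entrywise oscillation $V$, the drift term in (5) is at most of order $n^2LV^2$. The corresponding terms in the square of the bound in Theorem 4 of WXY are $(nK+p)V^2+n^2LV^4$, which can be smaller. The next result shows that no estimator achieves that bound.

**Proposition 7.** *Let $n$ be even, $K=2$ with equal classes, $L=1$, $T=n^2$ and $\Pi^0=1/2$. Put $W_0=\frac18\begin{pmatrix}2&1\\1&2\end{pmatrix}$. In path 0, both connectivity matrices equal $W_0$ at all times. Path 1 differs only in that the formation matrix at time $T$ is $(1+1/n)W_0$. For every estimator, $\|\hat\Theta-\Theta^T\|_F\ge1/16$ with probability at least $1/3$ under one of the two paths.*

Both paths are monotone and well conditioned. They satisfy the assumptions of Theorem 4 in WXY with one segment and $V(u)=u^{-1/2}$. That theorem would give error $n^{-1/2}\operatorname{polylog}n$ with probability tending to one. The missing term is the distance between the window average and the current parameter.

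## 4 Discussion

The bias in (1) comes from edgewise estimation and is not a cost of autoregressive dependence. Several questions remain.

Version N takes exponential time. Without separation, Version P pays $Kn\sqrt L$ in place of $n\log K$. The low-degree bounds of Luo and Gao (2024) and Lei, Zhang and Zhu (2024) for independent edges suggest that some gap is unavoidable, but we prove no computational lower bound.

Version P is analysed only for dense networks with fixed memberships. Its convex programs cost more than the spectral step of WXY, and we have not evaluated it numerically. We also take $K$, $r$, $c_0$ and the scales $\rho_1,\rho_2$ as known.

# Appendices

## A Additional algorithms

**Algorithm 3** (Clustering from a window of length $k$).

1. Form $Y=k^{-1}[\mathcal M_1(X),\mathcal M_1(S),\mathcal M_1(S')]$, with rows $Y_i$. Put $a=C_a\sqrt{y/k}$.
2. Set $\Gamma=YY^\top-\operatorname{diag}(\hat\tau)$, where
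$$
\hat\tau_i=\min_{j\ne i}\max_{h\ne i,j}\big\{\langle Y_i-Y_j,Y_i-Y_h\rangle+2a\|Y_i-Y_j\|-2a\|Y_i-Y_h\|\big\}.
$$
3. Maximize $\langle\Gamma,H\rangle$ over symmetric $H\succeq0$ with non-negative entries, $H\mathbf 1=\mathbf 1$ and $\operatorname{tr}H=K$. If the maximizer equals $H_{\hat z}$ for a labelling $\hat z$, output $\hat z$.
4. Otherwise, form $\Gamma_K$ from $\Gamma$ by keeping the positive parts of its $K$ largest eigenvalues. Output a constant-factor approximate $K$-means labelling $\hat z$ of the rows of $\Gamma_K^{1/2}$.

A constant-factor approximation to $K$-means can be computed in polynomial time (Ahmadian et al., 2017).

## B Technical details for results in Section 2

### B.1 Additional results

We work under Definition 2 with fixed $t$ and $k\le t$, so that the results also serve Section 3. Replacing $A$ by $1-A$ exchanges $(\theta,\rho_1,X,S)$ with $(\delta,\rho_2,X',S')$. Statements about $\theta$ therefore hold for $\delta$ as well.

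Put $m=k\nu$, $w=\mathbb EX$, $\bar\theta=\mathbb ES/w$ and $G=\ell-\mathbb E\ell$. Define $\bar\delta$ likewise and let $\bar\vartheta=(\bar\theta,\bar\delta)$. Then
$$
\mathbb E\ell(U)-\mathbb E\ell(\bar\theta)=\langle w,(U-\bar\theta)^2\rangle.\tag{6}
$$
For fixed $z$, the layers of $z$-block tensors lie in a subspace of dimension at most $K^2$. In an orthonormal basis of that subspace, $\mathcal M_3(U)$ becomes an $L\times K^2$ matrix with the same non-zero singular values.

**Lemma 8.** *Entrywise, $c_0m\le w\le m/c_0$. Moreover $\bar\theta\in\mathcal C$ and $\|\bar\theta-\theta^t\|_F\le c_0^{-2}\beta_t(k)$.*

**Lemma 9.** *If $\xi$ is an entry of $X-\mathbb EX$ or $S-\mathbb ES$, then $\log\mathbb Ee^{u\xi}\le Cmu^2$ for $|u|\le c$. For $U,U'\in\mathcal C$ and $|u|\le c$,*
$$
\log\mathbb Ee^{u\{G(U)-G(U')\}}\le Cmu^2\|U-U'\|_F^2 .
$$
*In the dense case both bounds hold for all real $u$.*

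**Lemma 10.** *For $j\ge1$, a ball of radius $j\epsilon$ contains at most $K^n(30j)^{2p}$ points of an $\epsilon$-separated subset of $\mathcal B$.*

**Lemma 11.** *In the dense case, fix a labelling $z'$ and $U_0\in\mathcal C_{z'}$ with $\operatorname{rank}\mathcal M_3(U_0)\le r$. For $x\ge0$, with probability at least $1-e^{-x}$, every minimizer $\hat U$ of $\ell+\lambda\|\cdot\|_*$ over $\mathcal C_{z'}$ satisfies*
$$
\|\hat U-U_0\|_F^2\le C\{\|U_0-\bar\theta\|_F^2+(p+x)/k\}.
$$

**Lemma 12.** *In the setting of case 2 of Theorem 5, the following hold with probability at least $1-Ce^{-x}$. The output of Algorithm 3 satisfies $\|\bar\vartheta-P_{\hat z}\bar\vartheta\|_F^2\le CKn\sqrt L/k$. If $k\Lambda(\bar\vartheta)^2\ge C\Psi$, then $H_{\hat z}=H_z$.*

We use two published inequalities, in which $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

**(T1)** (Talagrand's bound; Liaw et al., 2017, Theorem 4.1 in the arXiv version.) Suppose $\|Z_v-Z_{v'}\|_{\psi_2}\le M\|v-v'\|$ on a bounded Euclidean set $\mathcal V$, and let $g$ be standard Gaussian. With probability at least $1-e^{-x}$,
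$$\sup_{v,v'\in\mathcal V}|Z_v-Z_{v'}|\le CM\Big\{\mathbb E\sup_{v\in\mathcal V}\langle g,v\rangle+\sqrt x\operatorname{diam}\mathcal V\Big\}.$$

**(T2)** (Hanson–Wright; Rudelson and Vershynin, 2013.) Suppose $\xi$ has independent centred coordinates with $\|\xi_i\|_{\psi_2}\le M$, and let $Q$ be a fixed matrix. With probability at least $1-2e^{-u}$,
$$|\xi^\top Q\xi-\mathbb E\xi^\top Q\xi|\le CM^2(\|Q\|_F\sqrt u+\|Q\|u).$$

### B.2 Proof of Theorem 1

We prove that if $\vartheta^t\in\mathcal P$, then with probability at least $1-4e^{-x}$ Version N satisfies
$$
\|\hat\vartheta^{t,k}-\vartheta^t\|_F^2\le C\{(d+x)/m+\beta_t(k)^2\}.\tag{7}
$$
Theorem 1 follows by taking $k=t$ and $\beta_t=0$, since the error never exceeds $2n^2L$.

Put $F(U)=\ell(U)-\ell(\bar\theta)$ and $\epsilon^2=d/m$. By (6) and Lemmas 8 and 9, there are constants $u_0,c_1>0$ such that, for all $U\in\mathcal C$,
$$
\mathbb Ee^{-u_0F(U)}\le e^{-2c_1m\|U-\bar\theta\|_F^2},\qquad \mathbb Ee^{u_0F(U)}\le e^{Cm\|U-\bar\theta\|_F^2}.\tag{8}
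$$
Split $\mathcal N$ into the shells $(j-1)\epsilon\le\|U-\bar\theta\|_F<j\epsilon$. By Lemma 10,
$$
\mathbb E\sum_{U\in\mathcal N}e^{-u_0F(U)+c_1m\|U-\bar\theta\|_F^2}\le\sum_{j\ge1}\big\{e(30j)^2e^{-c_1(j-1)^2}\big\}^d\le e^{Cd}.
$$
By Markov's inequality, with probability at least $1-e^{-x}$,
$$
c_1m\|U-\bar\theta\|_F^2\le u_0F(U)+Cd+x\quad\text{for all }U\in\mathcal N .
$$

Since $\mathcal N$ is maximal, some fixed $U^*\in\mathcal N$ lies within $\epsilon$ of $\theta^t$. The second bound in (8) gives $u_0F(U^*)\le Cm\|U^*-\bar\theta\|_F^2+x$ with probability at least $1-e^{-x}$. As $F(\hat\theta)\le F(U^*)$, on both events
$$
\|\hat\theta-\bar\theta\|_F^2\le C\{\|\theta^t-\bar\theta\|_F^2+(d+x)/m\}.
$$
Lemma 8 and the same argument for $\delta$ give (7). ∎

### B.3 Proof of Proposition 2

Take $\beta\equiv0$ in Proposition 6. The paths constructed in Appendix C.2 are then constant and start from their stationary law. ∎

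### B.4 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* We work in the setting of case 2 of Theorem 5.

For every labelling $z'$, the tensor $P_{z'}\theta^t$ lies in $\mathcal C_{z'}$ and has layer rank at most $r$. Apply Lemma 11 to each of the $K^n$ labellings, with $U_0=P_{z'}\theta^t$ and with $x+n\log K$ in place of $x$. By a union bound, with probability at least $1-e^{-x}$,
$$
\|\hat\theta-\theta^t\|_F^2\le C\{\|\theta^t-P_{\hat z}\theta^t\|_F^2+\|\theta^t-\bar\theta\|_F^2+(d+x)/k\}.
$$
We have $\|\theta^t-P_{\hat z}\theta^t\|_F\le\|\bar\theta-P_{\hat z}\bar\theta\|_F+\|\theta^t-\bar\theta\|_F$ and $n\log K+x\le Kn$. Lemmas 8 and 12 therefore give
$$
\|\hat\vartheta^{t,k}-\vartheta^t\|_F^2\le C\{(Kn\sqrt L+p)/k+\beta_t(k)^2\}.\tag{9}
$$

If $k\Lambda(\bar\vartheta)^2\ge C\Psi$, then Lemma 12 gives $\mathcal C_{\hat z}=\mathcal C_z$. Applying Lemma 11 to the single labelling $z$, with $U_0=\theta^t$, yields
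$$
\|\hat\vartheta^{t,k}-\vartheta^t\|_F^2\le C\{(p+x)/k+\beta_t(k)^2\}.\tag{10}
$$
Both bounds hold with probability at least $1-Ce^{-x}$. Under stationarity $\bar\vartheta=\vartheta$ and $\beta_t=0$, and the theorem follows. ∎

*Proof of Corollary 4.* Distinct rows of $\mathcal M_1(W)$ are at distance at least $\sqrt2\sigma_W$, so $\Lambda^2\ge2s_{\min}\sigma_W^2$. Under (3a) we have $\Psi\le CK\sqrt L\,y$. If the condition of Theorem 3(2) fails, then $n\le CK^2\sqrt L\,y/(t\sigma_W^2)$. Substituting this into Theorem 3(1) proves part 1.

Testing against constant vectors gives $\|\mathcal M_1(W)\|\ge c_0K\sqrt L$. So (3b) yields $\sigma_W\ge c_0K\sqrt L/C_\sigma$. Since $K\sigma_W^2\le\|W\|_F^2\le K^2L$, it follows that $K\le C_\sigma^2/c_0^2$. Hence $r\le C$, $p\le CL$, $\Lambda^2\ge cnL$ and $\Psi\le C\sqrt L\,y$. Theorem 3(2) now applies when $y\le cn$. ∎

### B.5 Proofs for Appendix B.1

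#### Proof of Lemma 8

Since $\Theta^s+\Delta^s\le1$, each entry of $\Pi^s$ is a convex combination of the corresponding entries of $\Pi^{s-1}$ and $\Theta^s/(\Theta^s+\Delta^s)$. Thus (4) holds at all times, and it implies
$$
c_0\nu\le\rho_1(1-\Pi^s)\le\nu/c_0,\qquad c_0\nu\le\rho_2\Pi^s\le\nu/c_0.\tag{11}
$$
This gives the bounds on $w$. Also $\mathbb ES=\sum_{s\in I}\rho_1(1-\Pi^{s-1})\theta^s$. So $\bar\theta_e$ is a convex combination of the $\theta^s_e$, with weights at most $1/(c_0^2k)$. The triangle inequality finishes the proof. ∎

#### Proof of Lemma 9

Fix an edge, drop its index, and shift time so that $I=\{1,\dots,k\}$. Let $\rho=\rho_1+\rho_2$, and define
$$
B_s=A^s-\Pi^s,\quad \varepsilon_s=A^s-\mathbb E(A^s\mid A^{s-1}),\quad q_s=\Theta^s(1-A^{s-1})+\Delta^sA^{s-1},\quad Q=\sum_{s=1}^kq_s .
$$
The $\varepsilon_s$ are martingale differences with $|\varepsilon_s|\le1$ and conditional variance at most $q_s$. By (11), $\mathbb EQ\le2m/c_0$ and $\mathbb EB_0^2\le\nu/(c_0^2\rho)$.

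**Step 1: A martingale representation.** We have
$$
X-\mathbb EX=-\rho_1\sum_sB_{s-1},\qquad Q-\mathbb EQ=\sum_s(\Delta^s-\Theta^s)B_{s-1},
$$
$$
S-\mathbb ES=\sum_s\{(1-A^{s-1})\varepsilon_s-\Theta^sB_{s-1}\}.
$$
Also $B_s=(1-\Theta^s-\Delta^s)B_{s-1}+\varepsilon_s$, where the coefficient lies in $[0,1-c_0\rho]$. Unrolling this recursion, each of the three centred variables takes the form
$$\xi=h_0B_0+\sum_{s=1}^kh_s\varepsilon_s .$$
Here $h_s$ is predictable with $|h_s|\le h:=1+1/c_0$, and $h_0$ is deterministic with $|h_0|\le k\rho\wedge c_0^{-1}$. In particular $h_0^2\,\mathbb EB_0^2\le m/c_0^3$.

In the dense case, the Azuma–Hoeffding bound now gives $\log\mathbb Ee^{u\xi}\le Cku^2$ for all $u$.

**Step 2: General scales.** Since $e^v\le1+v+v^2$ for $|v|\le1$, successive conditioning gives
$$\mathbb E\exp(u\xi-u^2h^2Q)\le\exp(u^2m/c_0^3)\quad\text{for }|u|\le1/h.$$
Let $\phi(u)=\log\mathbb Ee^{uQ}$, which is finite and non-decreasing. By Cauchy–Schwarz, for $|u|\le1/(2h)$,
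$$
\log\mathbb Ee^{u\xi}\le2u^2m/c_0^3+\tfrac12\phi(4h^2u^2).\tag{12}
$$

Apply (12) to $\xi=Q-\mathbb EQ$ with $0\le u\le1/(4h^2)$. Then $4h^2u^2\le u$, so
$$\phi(u)\le u\,\mathbb EQ+2u^2m/c_0^3+\phi(u)/2.$$
Hence $\phi(u)\le Cmu$ on this range. Substituting back into (12) proves the first claim.

**Step 3: The loss.** We have
$$G(U)-G(U')=\langle X-\mathbb EX,U^2-U'^2\rangle-2\langle S-\mathbb ES,U-U'\rangle .$$
This is a sum over independent edges $e$. Both centred counts of edge $e$ have coefficients at most $4|U_e-U'_e|\le4$ in absolute value. Cauchy–Schwarz within each edge gives the second claim. ∎

#### Proof of Lemma 10

Fix one of the $K^n$ labellings, and one point $U_0$ of the set that lies in the ball and has this labelling. Any other such point $U$ gives an $L\times K^2$ matrix $U-U_0$ of rank at most $2r$ and norm at most $2j\epsilon$. Write it as $M_1M_2$, where $M_1\in\mathbb R^{L\times2r}$, $\|M_1\|\le1$ and $\|M_2\|_F\le2j\epsilon$.

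By the volume bound, these two norm balls have nets of relative radius $1/(10j)$ with at most $(30j)^{2rL}$ and $(30j)^{2rK^2}$ points. Products of net points approximate each $U-U_0$ within $2\epsilon/5$. No product can serve two $\epsilon$-separated points. ∎

#### Proof of Lemma 11

Let $c_2=c_0/8$ and $\varphi(V)=c_2k\|V\|_F^2+\lambda\|V\|_*$. For a large constant $C_J$, put
$$J=C_J(k\|U_0-\bar\theta\|_F^2+p+x),\qquad \mathcal V=\{V:U_0+V\in\mathcal C_{z'},\ \varphi(V)\le J\}.$$

An $L\times K^2$ standard Gaussian matrix has expected operator norm at most $K+\sqrt L$. So $\mathcal V$ has Gaussian width at most $(K+\sqrt L)J/\lambda$. Its diameter is at most $2\sqrt{J/(c_2k)}$. By Lemma 9 and (T1), with probability at least $1-e^{-x}$,
$$
\sup_{V\in\mathcal V}|G(U_0+V)-G(U_0)|\le CJ/C_\lambda+C\sqrt{xJ}\le J/2+Cx.\tag{13}
$$

Suppose that $\varphi(\hat U-U_0)>J$ on this event. By convexity, some $V\in\mathcal V$ on the segment from $0$ to $\hat U-U_0$ satisfies $\varphi(V)=J$ and
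$$\ell(U_0+V)+\lambda\|U_0+V\|_*\le\ell(U_0)+\lambda\|U_0\|_*.$$
By (6) and $c_0k/2\le w\le k$,
$$
(\mathbb E\ell)(U_0+V)-(\mathbb E\ell)(U_0)\ge2c_2k\|V\|_F^2-2k\|U_0-\bar\theta\|_F^2 .
$$

Write $V=V_1+V_2$, where $V_2$ is obtained by projecting out the row and column spaces of $\mathcal M_3(U_0)$. Then $\|U_0+V_2\|_*=\|U_0\|_*+\|V_2\|_*$ and $\|V_1\|_*\le\sqrt{2r}\|V\|_F$. Therefore
$$
\lambda(\|U_0+V\|_*-\|U_0\|_*)\ge\lambda\|V\|_*-2\lambda\sqrt{2r}\|V\|_F\ge\lambda\|V\|_*-c_2k\|V\|_F^2-Cp .
$$
Combining the last three displays with (13) gives
$$J\le J/2+2k\|U_0-\bar\theta\|_F^2+C(p+x).$$
This is false for large $C_J$. Hence $\varphi(\hat U-U_0)\le J$, which proves the lemma. ∎

#### Proof of Lemma 12

Write $Y=\mu+E$ with $\mu=\mathbb EY$. The expected counts are $z$-block, so the row $\mu_i$ depends only on $z(i)$. Let $P$ be the projection onto the row space of $\mu$, which has dimension at most $K$. Put
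$$g_{ij}=\|\mu_i-\mu_j\|,\qquad b=C_a\sqrt{nL/k},\qquad \eta=2C_a^2n\sqrt L/k.$$
Since $y\le2n$, we have $ab\le\eta$.

**Step 1: Reduction to $\mu$.** The pair $\bar\vartheta$ is obtained entrywise from $k^{-1}(\mathbb EX,\mathbb ES,\mathbb ES')$ by the map $(u,v,v')\mapsto(v/u,\,v'/(1-u))$. This map is $C$-Lipschitz on the convex set $[c_0/2,1-c_0/2]\times[0,1]^2$, which contains all the arguments by Lemma 8. Applying it also to their $\hat z$-block averages gives
$$
\|\bar\vartheta-P_{\hat z}\bar\vartheta\|_F\le C\|(I-H_{\hat z})\mu\|_F,\qquad g:=\min_{z(i)\ne z(j)}g_{ij}\ge c\Lambda(\bar\vartheta).\tag{14}
$$
Here we used $\|U-P_{\hat z}U\|_F\le2\|(I-H_{\hat z})\mathcal M_1(U)\|_F$ for symmetric $U$.

**Step 2: Noise bounds.** With probability at least $1-Ce^{-x}$, the following hold for all nodes $i,j,h$ and all classes $\mathcal A$ of $z$:
$$
|\langle E_h,\mu_i-\mu_j\rangle|\le ag_{ij},\qquad \|EP\|^2\le\eta,\tag{15}
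$$
$$
\|E_i\|\le b,\qquad|\langle E_i,E_j\rangle|\le ab\ \ (i\ne j),\qquad\Big|\Big\langle E_j,\sum_{i\in\mathcal A\setminus\{j\}}E_i\Big\rangle\Big|\le ab\sqrt{|\mathcal A|},\tag{16}
$$
$$
\|EE^\top-\operatorname{diag}(EE^\top)\|\le\eta.\tag{17}
$$

To prove them, consider one of the three blocks $E'$ of $E$. By Lemma 9 it is built from a vector $\xi$ of independent centred variables with $\psi_2$-norm at most $C/\sqrt k$, each used at most twice. Thus linear forms in $E$ are sub-Gaussian at scale $C/\sqrt k$. A union bound over triples gives the first part of (15). Taking $1/4$-nets of the unit spheres of $\mathbb R^n$ and of the range of $P$ gives the second.

For a unit vector $v$, the linear map $\xi\mapsto E'^\top v$ has norm at most $\sqrt2$ and rank at most $nL$. By (T2) and polarization, for fixed unit vectors $v,v'$,
$$
|v^\top(EE^\top-\mathbb EEE^\top)v'|\le C(\sqrt{nLu}+u)/k
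$$
with probability at least $1-Ce^{-u}$. The matrix $\mathbb EEE^\top$ is diagonal, because $(i,h,l)$ and $(j,h,l)$ are different edges when $i\ne j$. Its entries are at most $CnL/k$. Taking $u=Cy$ with normalized indicator vectors gives (16). Taking $u=Cn$ on a $1/4$-net gives (17).

**Step 3: The diagonal correction.** For distinct $i,j,h$, (15) and (16) give
$$
\big|\langle Y_i-Y_j,Y_i-Y_h\rangle-\|E_i\|^2-\langle\mu_i-\mu_j,\mu_i-\mu_h\rangle\big|\le2ag_{ij}+2ag_{ih}+3ab
$$
and $\big|\|Y_i-Y_j\|-g_{ij}\big|\le2b$.

Choosing $j$ in the class of $i$ shows that $\hat\tau_i\le\|E_i\|^2+11ab$. For any $j$, we can choose $h\ne i,j$ in the class of $i$, since $s_{\min}\ge3$. This shows that $\hat\tau_i\ge\|E_i\|^2-11ab$. Hence $\Xi=EE^\top-\operatorname{diag}(\hat\tau)$ satisfies
$$
\|\Xi\|\le12\eta,\qquad\max_{i,j}|(H_z\Xi)_{ij}|\le12ab/\sqrt{s_{\min}}.\tag{18}
$$

**Step 4: Approximation without separation.** Let $B=\mu+EP$. Then $\operatorname{rank}B\le K$ and $\|B-\mu\|_F^2\le K\eta$. Also $\Gamma-BB^\top=\Xi-EPE^\top$ has norm at most $13\eta$. Put
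$$f(z')=\|(I-H_{z'})B\|_F^2=\langle BB^\top,I-H_{z'}\rangle,$$
so that $f(z)\le K\eta$.

If Algorithm 3 stops at its third step, then $\langle\Gamma,H_z-H_{\hat z}\rangle\le0$. Both projections have trace $K$, so $f(\hat z)\le f(z)+26K\eta$.

Otherwise, Weyl's inequality gives $\|\Gamma_K-\Gamma\|\le13\eta$. So $\Gamma_K-BB^\top$ has norm at most $26\eta$ and rank at most $2K$. The $K$-means objective $\langle\Gamma_K,I-H_{z'}\rangle$ therefore differs from $f(z')$ by at most $52K\eta$ for every $z'$. Again $f(\hat z)\le CK\eta$.

In both cases $\|(I-H_{\hat z})\mu\|_F^2\le CK\eta$, and (14) gives the first claim.

**Step 5: Exact recovery.** This step follows Royer (2017). Let $H$ be feasible, and put $\Omega=H-H_z$ and $\kappa=\sum_{z(i)\ne z(j)}H_{ij}$. Since $(I-H_z)\mu=0$, whenever $g\ge8a$ we have
$$
-\langle\Gamma-\Xi,\Omega\rangle=\sum_{i,j}H_{ij}\big\{\tfrac12g_{ij}^2+\langle\mu_i-\mu_j,E_i-E_j\rangle\big\}\ge\kappa g^2/4.
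$$

Next decompose
$$\Omega=H_z\Omega+\Omega H_z-H_z\Omega H_z+(I-H_z)H(I-H_z).$$
The last term is positive semidefinite, with trace $K-\langle H_z,H\rangle\le\kappa/s_{\min}$. Since $H$ has unit column sums, the absolute entries of $H_z\Omega$ sum to $\kappa$ within classes and to $\kappa$ across classes. By (18),
$$
|\langle\Xi,\Omega\rangle|\le\kappa\big(72ab/\sqrt{s_{\min}}+12\eta/s_{\min}\big).
$$

If $k\Lambda(\bar\vartheta)^2\ge C\Psi$, then (14) shows that $g\ge8a$ and that $g^2/4$ exceeds the last bracket. Every maximizer therefore has $\kappa=0$. The decomposition then gives $\Omega=0$. ∎

## C Technical details for results in Section 3

### C.1 Proof of Theorem 5

Let $k^*$ be the largest $k\le t$ with $\beta_t(k)^2\le D/(k\nu)$. It exists because $\beta_t(1)=0$. By monotonicity, the same inequality holds for all $k\le k^*$.

**Step 1: Short windows are accurate.** With the stated probability,
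$$
\|\hat\vartheta^{t,k}-\vartheta^t\|_F\le R(k)\quad\text{for all }k\in\mathcal G_t\text{ with }k\le k^*.\tag{19}
$$
In cases 1 and 2 this follows from (7) and (9) by a union bound over $\mathcal G_t$.

In case 3, the pair $\bar\vartheta-\vartheta^t$ is $z$-block and has norm at most $C\sqrt D$ by Lemma 8. Each of its node slices therefore has norm at most $C\sqrt{D/s_{\min}}$. So $\Lambda(\bar\vartheta)\ge\Lambda(\vartheta^t)/2$, and (10) applies to every such $k$.

**Step 2: The selected window.** The grid contains some $k'\in(k^*/4,k^*]$. If $k^*=1$, take $k'=1$. If $2^{j+1}\le k^*<2^{j+2}$, take a multiple $s$ of $2^j$ with $2^j<t-s\le2^{j+1}$, and set $k'=t-s$.

By (19), $k'$ passes the test in Algorithm 2, so $\hat k\ge k'$. Hence
$$
\|\tilde\vartheta^t-\vartheta^t\|_F\le2R(k')+R(k')\le6R(k^*).
$$
For $k\le k^*$ we have $D/(k^*\nu)\le D/(k\nu)$. For $k>k^*$,
$$\frac{D}{k^*\nu}\le\frac{2D}{(k^*+1)\nu}<2\beta_t(k^*+1)^2\le2\beta_t(k)^2.$$
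This proves (5). ∎

### C.2 Proof of Proposition 6

**Step 1: Three hypercubes.** We construct families of $\{0,1\}$-valued tensors $U^\omega$, $\omega\in\{0,1\}^q$, with two properties. First, $c_0+\gamma U^\omega\in\mathcal B$ for $0\le\gamma\le1/2-c_0$. Second, with $d_H$ the Hamming distance,
$$
\|U^\omega-U^{\omega'}\|_F^2\ge c\,n^2L\,d_H(\omega,\omega')/q.\tag{20}
$$
In the first two constructions, fix a labelling whose classes have size at least $n/(2K)$.

*Connectivity.* Split the layers into $r$ groups of size at least $L/(2r)$. Assign one bit to each combination of a layer group and an unordered pair of classes. There are at most $r$ distinct layers, and $q=rK(K+1)/2$.

*Layers.* Split the unordered pairs of classes into $r$ groups of at least $K^2/(4r)$ pairs. Assign one bit to each combination of a group and a layer. The layer matricization has at most $r$ distinct columns, and $q=Lr$.

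*Communities.* Make all layers equal, and designate $\lceil n/2\rceil$ reference nodes. For $K\ge4$, put $h=\lfloor\log_2K\rfloor-1$ and split the reference nodes into $h$ groups of size at least $n/(4h)$. Give every other node $h$ bits, which specify its entries towards these groups. Set the remaining entries to zero. There are at most $2^h+h\le K$ classes, and $q=h\lfloor n/2\rfloor$. For $K\in\{2,3\}$, take instead $U^\omega_{ijl}=\omega_i\omega_j$, with $\omega_j=1$ on the reference nodes and $q=\lfloor n/2\rfloor$.

In each family, every bit determines its own set of at least $cn^2L/q$ entries, which gives (20). Choose the family with the largest $q$, so that $q\ge cd$.

**Step 2: The paths.** Let $k_0$ be the largest $k\le t$ with $\beta(k)^2<\mathcal R/2$. Then $k_0\nu\mathcal R\le2d$. For a small constant $c_3$, put $\gamma^2=c_3\mathcal R/(n^2L)$ and
$$
\theta^s=\delta^s=c_0+\gamma U^\omega\,\mathbb 1\{s>t-k_0\},\qquad\Pi^0=\rho_1/(\rho_1+\rho_2).
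$$
These paths lie in $\mathcal P$. For $k\le k_0$ we have $\beta_t(k)=0$. For $k>k_0$ we have $\beta_t(k)^2\le2c_3\mathcal R\le\beta(k)^2$.

**Step 3: Testing.** All the paths have $\Pi^s=\Pi^0$ at all times. The Kullback–Leibler divergence between Bernoulli laws with means $v$ and $v'$ is at most $(v-v')^2/\{v'(1-v')\}$. By the chain rule, the divergence between any two path laws is at most
$$4k_0\nu\gamma^2n^2L/c_0\le8c_3d/c_0\le Cc_3q.$$

For large $q$, the Varshamov–Gilbert lemma gives $2^{q/8}$ vectors at pairwise Hamming distance at least $q/8$. By (20), their parameters at time $t$ are at squared distance at least $cc_3\mathcal R$. Fano's inequality gives the claim for small $c_3$. For bounded $q$, use two opposite vertices of the cube and Pinsker's inequality. ∎

The same testing argument proves the optimality claim after Corollary 4. Take $c_0\le1/8$ and two equal classes. Let both connectivity tensors have layers $(1+\gamma\omega_l)W_0$, with $W_0$ from Proposition 7, $\omega\in\{0,1\}^L$ and $\gamma^2=c_3/(tn^2)$. These tensors satisfy Assumption 1 of WXY with $C_\sigma=4$, and Step 3 with $q=L$ gives the lower bound $cL/t$.

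### C.3 Proof of Proposition 7

The entries of $W_0$ lie in $[1/8,1/4]$, so the two values of $\Theta^T$ are at Frobenius distance at least $1/8$. The two laws differ only in the last transition, before which each edge is absent with probability $1/2$. Their Kullback–Leibler divergence is therefore at most
$$
n^2\cdot\frac12\cdot\max_{1/8\le v\le1/4}\frac{(v/n)^2}{v(1-v)}=\frac16 .
$$
By Pinsker's inequality, their total variation distance is less than $1/3$. An estimate cannot be at distance less than $1/16$ from both targets. The two error probabilities thus sum to more than $2/3$. ∎
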